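# Unbiased Weighted Importance Sampling with the Fewest Budget Overruns

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted importance sampling always returns a value in the range of the outcomes, but it is biased. Thomas and Brunskill (2016) identified a case in which the bias disappears: if the nonzero weights are all equal, it is enough to withhold the estimate on an exponentially rare event. We ask how rare this event can be for general weights. That is, if an estimator must be exactly unbiased and stay in range, and is given no bound on the weights, how often must it ask for more than its budget of $n$ samples? We determine this probability up to a factor $1+o(1)$ for every nonconstant weight distribution, without moment assumptions. For light-tailed weights it is $\sigma/(e\sqrt{cn\ln n})$, where $c$ is the probability that a sample survives pruning and $\sigma^2$ is the variance of the surviving weights. An estimator that needs no tuning attains this value and has the asymptotic variance of weighted importance sampling. We also obtain the sharp constants for heavy-tailed weights.

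## Introduction

Suppose that we wish to estimate the mean, $\theta$, of an outcome in $[0,1]$ under a *target distribution*, using data from a different *sampling distribution*. Ordinary *importance sampling* (IS) is unbiased, but it can report a success probability of $1.3$. *Weighted importance sampling* (WIS) cannot do so, but it is biased.

Thomas and Brunskill (2016) proposed *importance sampling with unequal support* (US), which prunes samples that the target cannot produce and applies IS to the rest. US is unbiased provided that some sample survives. When the surviving weights are all equal, US coincides with WIS. In that case a user can have both properties by occasionally collecting more data than planned. We call this event an *overrun*, and ask for its least possible probability when the weights are not equal.

Earlier work does not settle this. Rejection sampling needs a known bound on the weights. Fixed-budget versions of it (Block and Polyanskiy, 2023; Shin et al., 2026) are approximate. Deligiannidis et al. (2024) analyze a coupling that removes the bias of WIS, even for unnormalized weights, and needs extra batches with probability $O(n^{-1/2})$. However, it adds signed corrections, and so is not confined to the range.

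The closest tool is the random-walk rule for the "extra head" problem (Liggett, 2002; Holroyd and Peres, 2005; Mörters and Redl, 2014). As we review below, it yields an unbiased estimator that stays in range and overruns with probability about $\sigma/\sqrt{2\pi cn}$. One might expect the order $n^{-1/2}$ to be optimal, since it is the size of the fluctuations of the average weight.

We show that it is not. We introduce *gated weighted importance sampling* (GWIS), which improves on it by a factor of order $\sqrt{\ln n}$, and we prove a matching lower bound for all estimators on each individual problem. Both bounds come from one formula that covers light, heavy and irregular tails.

## Problem Setting and Faithful Estimators

Let $f$ and $g$ be the target and sampling densities, with supports $F$ and $G$. Let $h$ take values in $[0,1]$, and let $\theta:=\mathbf E_f[h(X)]$. As in US, we are given a set $C$ with $F\subseteq C\subseteq G$, and the number $c:=\int_C g$.

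An estimator reads i.i.d. samples from $g$. For a sample outside $C$, it learns only that the sample was pruned. For a *kept* sample, $X\in C$, it observes
$$W:=c\,\frac{f(X)}{g(X)}\qquad\text{and}\qquad Y:=h(X).$$
It has no other information about $f$, $g$ or $h$. Expectations involving $(W,Y)$ refer to kept samples, so $\mathbf E[W]=1$ and $\theta=\mathbf E[WY]$. Let $\sigma^2:=\operatorname{Var}(W)$.

A *problem* is a law for $(W,Y)$ on $[0,\infty)\times[0,1]$ with $\mathbf E[W]=1$. Every such law arises from some $f$ and $h$, with $g$ uniform on $[0,1]$ and $C=[0,c]$.

An estimator may use independent randomness. It stops after $N$ samples, counting pruned ones, and returns $T\in[0,1]$. We call it *faithful* if, on every problem, $N$ is almost surely finite and $\mathbf E[T]=\theta$. For a given problem, we study
$$\Omega_n:=\inf\{\Pr(N>n):\text{the estimator is faithful}\}.$$
The infimum includes nonlinear estimators, and estimators tailored to $n$ and to the given problem, as long as they are faithful on all problems.

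Faithful estimators exist. Divide the kept samples into batches of equal size, with average weights $\bar W^{(1)},\bar W^{(2)},\dots$, and draw $U$ uniformly from $(0,1)$. The *random-walk rule* stops at the first $j$ for which $\sum_{i\le j}(1-\bar W^{(i)})<U$, and returns the WIS estimate, $\sum W_iY_i/\sum W_i$, of batch $j$. The selected batch has density $\bar W$ relative to an ordinary batch (Property 1 in the supplemental document). This makes the ratio unbiased, as in the survey design of Lahiri (1951).

If the first batch consists of the kept samples among the first $n$, then the rule overruns with probability $\mathbf E[(1-\bar W)_+]$. (If none are kept, take $\bar W=0$ and use batches of size one.) When $0<\sigma<\infty$, this is asymptotic to $\sigma/\sqrt{2\pi cn}$. When $W\equiv1$, it equals $(1-c)^n$, and the rule otherwise returns US.

## An Illustrative Example

Let $g$ be uniform on $[0,2]$, let $f(x)=2x$ on $[0,1]$, and let $C=[0,1]$. Then $c=1/2$ and $W$ is uniform on $[0,2]$. If $h\equiv1$, then US exceeds one about half of the time. If $h(x)=x$, then $\theta=2/3$, while WIS with one kept sample has mean $1/2$.

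The weights here never exceed two, so it may seem that overruns should be exponentially rare. However, the estimator cannot tell that the weights are bounded. It may be facing a problem in which the ordinary weights average $1-\epsilon$, and a very rare sample carries the remaining $\epsilon$ of the target's mass. On such data it must continue with probability at least $\epsilon$, or it will underweight the rare sample.

We therefore want a probability of continuing whose mean is at least $\epsilon$ whenever the weights have mean $1-\epsilon$, and is as small as possible when $\epsilon=0$. For a batch of $k\ge2$ kept samples and $\lambda>0$, consider
$$Z_\lambda:=\frac{1}{e_k\,k\lambda}\prod_{i=1}^k\big(1+\lambda(1-W_i)\big)_+,\qquad e_k:=\Big(\frac{k}{k-1}\Big)^{k-1}\uparrow e.$$
Such products are familiar from testing by betting (Waudby-Smith and Ramdas, 2024). When the weights have mean $1-\epsilon$, we have $\mathbf E[Z_\lambda]\ge(1+\lambda\epsilon)^k/(e_kk\lambda)\ge\epsilon$. In our example, $\mathbf E[Z_\lambda]=1/(e_kk\lambda)$ for $\lambda\le1$.

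This favors a large $\lambda$. But a probability cannot exceed one, and when $\lambda$ is too large the mean of $Z_\lambda$ comes from values that do. The right constraint turns out to be $\mathbf E[Z_\lambda\ln Z_\lambda]\le0$, and so we define
$$\Delta_k:=\inf\big\{\mathbf E[Z_\lambda]\;:\;\lambda>0,\ \mathbf E[Z_\lambda\ln Z_\lambda]\le0\big\}.\tag{1}$$

## Gated Weighted Importance Sampling

GWIS has a batch size $k$, a stake $\lambda$, and a margin $\gamma\in(0,1/4]$. Let $b:=k\lambda$, $\ell:=\ln b$, and $\psi(v):=(1+v)\ln(1+v)-v$. From the first $k$ kept samples, compute their average weight, $\bar W$, and
$$V_i:=\max\{-1,\lambda(1-W_i)\},\qquad S:=\sum_{i=1}^kV_i,$$
$$\tilde Z:=\frac{1}{(1-\gamma)^4eb}\prod_{i=1}^k\big(1+(1-\gamma)V_i\big),\qquad \pi:=\min\{1,\tilde Z\}.$$
The following event checks that the stake suits the data:
$$\mathcal E:=\Big\{S\le\ell^2\ \text{ and }\ \sum_{i=1}^k\psi(V_i)\le(1+\gamma/4)\ell\Big\}.$$
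Let $D_i:=\bar W$ if $\mathcal E$ occurs and $V_i\ge-\gamma$, and let $D_i:=\max\{1,\bar W\}$ otherwise. Set
$$\beta_i:=\Big(1-\frac{3\gamma}{b}\Big)\frac{1-\pi}{D_i},\qquad A:=\frac1k\sum_{i=1}^kW_i\beta_i .$$
Since $D_i\ge\bar W$, we have $A\le1$.

**First stage.** With probability $A$, stop and return
$$T_1:=\frac{\sum_iW_iY_i/D_i}{\sum_iW_i/D_i},$$
where $0/0:=0$. This is exactly WIS unless some weight exceeds $1+\gamma/\lambda$.

**Second stage.** Let $\alpha(w):=\mathbf E[\beta_1\mid W_1=w]$, defined for every $w\ge0$ by averaging over the other weights. Let $\delta:=1-\mathbf E[A]$. If the first stage did not stop, return the average of $k$ independent draws of $Y$ from the law that has density $W(1-\alpha(W))/\delta$ relative to a kept sample.

Neither $\alpha$ nor $\delta$ is known, but the proof of Theorem 1 shows how to make these draws exactly, using further samples.

## Theoretical Analysis of GWIS

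All proofs are in the supplemental document. Our first result says that a stake that is poorly matched to the problem cannot cause bias, and that a well-matched stake gives $\delta\lesssim\mathbf E[Z_\lambda]$.

**Theorem 1.** *For each $\gamma\in(0,1/4]$ there is a constant $b_0(\gamma)$ such that GWIS is faithful whenever $\lambda\le\gamma$ and $b\ge b_0(\gamma)$. If the problem also satisfies*
$$k\,\mathbf E[V]\le3\qquad\text{and}\qquad k\,\mathbf E[\psi(V)]\le(1+\gamma/8)\ell,\tag{2}$$
*then $\delta\le\big((1-\gamma)^{-4}+9\gamma\big)\mathbf E[Z_\lambda]$.*

Our main result is that no faithful estimator can do better.

**Theorem 2.** *On every problem for which $W$ is not almost surely constant,*
$$\Omega_n=(1+o(1))\,\Delta_{\lfloor cn\rfloor},$$
*and $n\Omega_n\to\infty$.*

So, equal weights are the only case in which overruns can be exponentially rare. In every other case $\sum_n\Omega_n=\infty$, and every faithful estimator has an infinite expected sample size. This is one reason to compare estimators by their overrun probabilities.

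The formula (1) can be evaluated in the standard cases.

**Theorem 3.** *(i) If $\sigma>0$ and $\mathbf E[W^2\ln(1+W)]<\infty$, then*
$$\Delta_k\sim\frac{\sigma}{e\sqrt{k\ln k}}.$$
*(ii) If $\Pr(W>t)\sim Kt^{-p}$ with $K>0$ and $1<p\le2$, then*
$$\Delta_k\sim\Big(\frac{pK}{p-1}\Big)^{1/p}(ek)^{1/p-1}.$$

The upper bound in Theorem 2 chooses $\lambda$ using the law of $W$. For light tails this knowledge is unnecessary, and removing the bias costs nothing in asymptotic variance.

**Theorem 4.** *There are faithful estimators, depending only on $n$ and $c$, such that on every problem covered by Theorem 3(i),*
$$\Pr(N>n)\sim\frac{\sigma}{e\sqrt{cn\ln n}}\qquad\text{and}\qquad n\operatorname{Var}(T)\to\frac1c\,\mathbf E[W^2(Y-\theta)^2].$$
*The last expression is the asymptotic variance of WIS.*

| Weights | Least overrun probability |
|---|---|
| $W\equiv1$ (US equals WIS) | at most $(1-c)^n$ |
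| Any nonconstant $W$ | $\sim\Delta_{\lfloor cn\rfloor}$ |
| Nonconstant, $\mathbf E[W^2\ln(1+W)]<\infty$ | $\sim\sigma/(e\sqrt{cn\ln n})$ |
| $\Pr(W>t)\sim Kt^{-p}$, $1<p\le2$ | $\sim(pK/(p-1))^{1/p}(ecn)^{1/p-1}$ |

Table 1: Summary of the results for $\Omega_n$. None of the entries depends on $h$.

### Application to Illustrative Example

Here $\sigma^2=1/3$ and $c=1/2$. Asymptotically, the random-walk rule overruns with probability about $0.326/\sqrt n$. The estimator of Theorem 4 overruns with probability about $0.300/\sqrt{n\ln n}$. Even a faithful estimator designed for this one example cannot improve the constant.

## Application to Heavy-Tailed Weights

Let $f$ and $g$ be exponential densities with rates $1$ and $r>1$, so that $c=1$. Then $\Pr(W>t)=(rt)^{-r/(r-1)}$ for $t\ge1/r$, and Theorems 2 and 3 give
$$\Omega_n\sim\begin{cases}\dfrac{r-1}{e\sqrt{r(2-r)\,n\ln n}}&\text{if }1<r<2,\\[2ex](ern)^{-1/r}&\text{if }r\ge2.\end{cases}$$
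At $r=2$ the weights have infinite variance, yet overruns can still be held to order $n^{-1/2}$.

## Conclusion and Future Work

We have determined how often an unbiased estimator that stays in range must exceed its budget, and have given an estimator that attains this limit. Our results are asymptotic: the constant $b_0$ in our proof is very large, and we have not tried to make the second stage fast. Open directions include a version suited to moderate $n$, and a way to choose the stake from data when the tails are heavy.

## References

- Block, A., and Polyanskiy, Y. 2023. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
- Deligiannidis, G.; Jacob, P. E.; Khribch, E. M.; and Wang, G. 2024. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.
- Holroyd, A. E., and Peres, Y. 2005. Extra heads and invariant allocations. *Annals of Probability* 33.
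- Huber, M. 2016. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25.
- Jacob, P. E., and Thiery, A. H. 2015. On nonnegative unbiased estimators. *Annals of Statistics* 43.
- Lahiri, D. B. 1951. A method of sample selection providing unbiased ratio estimates. *Bulletin of the International Statistical Institute* 33.
- Liggett, T. M. 2002. Tagged particle distributions or how to choose a head at random. In *In and Out of Equilibrium*.
- Mörters, P., and Redl, I. 2014. Skorokhod embeddings for two-sided Markov chains. arXiv:1407.4734.
- Nacu, Ş., and Peres, Y. 2005. Fast simulation of new coins from old. *Annals of Applied Probability* 15.
- Shin, S.; Pang, J.; and Jun, K.-S. 2026. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639.
- Thomas, P. S., and Brunskill, E. 2016. Importance sampling with unequal support. arXiv:1611.03451.
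- Waudby-Smith, I., and Ramdas, A. 2024. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86.

# Supplemental Document

We use the following elementary facts throughout. On $[-1,1]$,
$$v^2/3\le\psi(v)\le v^2\qquad\text{and}\qquad\psi(v)\le v^2/2+|v|^3 .$$
Also, since $V\ge\lambda(1-W)$, we have $\mathbf E[V]\ge0$ and $\bar W\ge1-S/b$.

We begin with the random-walk rule. For two-valued weights, it appears in Holroyd and Peres (2005, Proposition 6). We prove the form that we need by their mass-transport method.

**Property 1.** *Let $(\xi_j,R_j)$ be i.i.d. with $R_j\ge0$ and $\mathbf E[R_j]=1$. Let $U$ be independent and uniform on $(0,1)$, and let $J:=\min\{j\ge1:\sum_{i\le j}(1-R_i)<U\}$. Then $J<\infty$ almost surely, and $\Pr(\xi_J\in E)=\mathbf E[R\,\mathbf 1_E(\xi)]$ for all measurable $E$.*

*Proof.* Given the pairs, $J>j$ has probability $u_j:=\big(\min_{1\le i\le j}\sum_{l\le i}(1-R_l)\big)_+$, with $u_0:=1$. Let $\Sigma_j$ be a walk from zero, independent of $(\xi,R)$, with increments distributed as $1-R$. Let $\Sigma^*_j:=\max_{0\le i\le j}\Sigma_i$.

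For $j\ge1$, reverse the order of $R_1,\dots,R_j$. This shows that, jointly with $\xi_{j+1}$, the difference $u_j-u_{j+1}$ is distributed as
$$(\Sigma_j-\Sigma^*_{j-1})_+-\big(\Sigma_j-\max\{\Sigma^*_{j-1},R-1\}\big)_+=\min\{\Sigma_j^*,R-1\}-\min\{\Sigma^*_{j-1},R-1\}.$$
For $j=0$ it is distributed as $1+\min\{0,R-1\}$. These nonnegative terms sum to $1+\min\{\Sigma^*_\infty,R-1\}$. This equals $R$, because a mean-zero walk is unbounded above unless $R\equiv1$. Hence $\Pr(J<\infty,\xi_J\in E)=\mathbf E[R\,\mathbf 1_E(\xi)]$. ∎

Next we show that the first stage never gives a sample more than its share of the target's mass. In Property 2 and the proof of Theorem 1, $O(\cdot)$ and $o(\cdot)$ refer to $b\to\infty$ with $\gamma$ fixed. They are uniform over $k$, $\lambda\le\gamma$, $w$, and the problem. We take $b$ large enough that $\ell^2/b\le1/2$. Then $\bar W\ge1-\ell^2/b\ge1/2$ on $\mathcal E$, and so $\beta_i\le2$.

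**Property 2.** *If $\lambda\le\gamma$ and $b$ is large enough, depending only on $\gamma$, then $\alpha(w)\le1-\gamma/b$ for every problem and every $w\ge0$.*

*Proof.* Fix $W_1=w$ throughout, and let $\beta^\circ:=(1-\pi)/D_1$. It suffices to show that $\mathbf E[\beta^\circ]\le1+2\gamma/b$. If $V_1<-\gamma$, then $\beta^\circ\le1$, so we may assume that $|V_1|\le\gamma$.

For a generic sample $V$, let $u:=(k-1)\mathbf E[V]\ge0$ and $\mu:=(k-1)\mathbf E[\psi(V)]$. Then $S$ has mean $u+V_1$ and variance at most $3\mu$. We always have
$$\mathbf E[\beta^\circ]\le1+\frac{2\ell^2}{b}\Pr(\mathcal E).\tag{3}$$

*Case 1: $\mu>(1+\gamma/2)\ell$.* The event $\mathcal E$ requires $\sum_{i\ge2}\psi(V_i)\le(1-\gamma/5)\mu$. The summands lie in $[0,1]$, so the multiplicative Chernoff bound gives $\Pr(\mathcal E)\le e^{-\gamma^2\ell/50}$. By (3), $\mathbf E[\beta^\circ]\le1+o(1/b)$.

*Case 2: $\mu\le(1+\gamma/2)\ell$ and $u>2\ell^2+1$.* Chebyshev's inequality gives $\Pr(\mathcal E)\le3\mu/\ell^4=O(\ell^{-3})$. Again (3) gives $\mathbf E[\beta^\circ]\le1+o(1/b)$.

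*Case 3: $\mu\le(1+\gamma/2)\ell$ and $u\le2\ell^2+1$.* Let $s:=S/b$. If $s\le1/2$, then $1/D_1\le1/(1-s)\le1+s+2s^2$. If $s>1/2$, then $\mathcal E$ fails and $1/D_1\le1$, so the same bound holds. Using $-\pi s\le\gamma\pi+s^2/(4\gamma)$, we obtain
$$\beta^\circ\le(1-\pi)(1+s+2s^2)\le1-(1-\gamma)\pi+s+\Big(2+\frac1{4\gamma}\Big)s^2 .$$
Therefore
$$\mathbf E[\beta^\circ]\le1-(1-\gamma)\mathbf E[\pi]+\frac{u+\gamma}{b}+O\Big(\frac{\ell^4}{b^2}\Big).\tag{4}$$

It remains to bound $\mathbf E[\pi]$ from below. First,
$$\mathbf E[\tilde Z]\overset{(a)}{\ge}\frac{(1-\gamma)\exp((1-\gamma)^2u)}{(1-\gamma)^4eb}\overset{(b)}{\ge}\frac{u}{(1-\gamma)b}=:\nu,$$
where **(a)** uses $V_1\ge-\gamma$ and $1+y\ge e^{(1-\gamma)y}$ for $y\in[0,\gamma]$, and **(b)** uses $e^y\ge ey$.

Let $M:=\tilde Z/\mathbf E[\tilde Z]$. Choose $a>0$, depending only on $\gamma$, so that $C_a:=(1+a)2^a$ satisfies $C_a(1-\gamma/2)\le1-\gamma/4$. Comparing second derivatives shows that, for $y\in(-1,1]$,
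$$(1+y)^{1+a}\le1+(1+a)y+aC_a\psi(y).$$
Take $y=(1-\gamma)V$. By convexity, $\psi(y)\le(1-\gamma)\psi(V)$. Also $(1+\mathbf E[y])^{1+a}\ge1+(1+a)\mathbf E[y]\ge1$. Since $M$ is a product of $k-1$ independent factors of the form $(1+y)/(1+\mathbf E[y])$,
$$\mathbf E[M^{1+a}]\le\exp\big(aC_a(1-\gamma)\mu\big)\le b^{a(1-\gamma/4)}.$$
Now $\pi\ge\min\{1,\nu M\}\ge\nu M-(\nu M)^{1+a}$ and $\nu=O(\ell^2/b)$. Hence
$$\mathbf E[\pi]\ge\nu-O\big(\ell^{2+2a}b^{-1-a\gamma/4}\big)=\nu-o(1/b).$$
Substituting into (4) gives $\mathbf E[\beta^\circ]\le1+\gamma/b+o(1/b)$. ∎

*Proof of Theorem 1.* By symmetry and Property 2,
$$\mathbf E[AT_1]=\mathbf E[W\alpha(W)Y]\qquad\text{and}\qquad\delta=\mathbf E[W(1-\alpha(W))]\ge\gamma/b .$$

To implement the second stage we use the following result (Nacu and Peres, 2005; Huber, 2016). Given $\eta>0$ and independent flips of a coin with unknown bias $t\le(1-\eta)/2$, one can simulate a coin of bias $2t$ using almost surely finitely many flips.

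Take a fresh kept sample $(W,Y)$. To flip a coin of bias $\alpha(W)/2$, place $W$ first in a batch with $k-1$ fresh weights, and report heads with probability $\beta_1/2$. By Property 2 and the cited result, we can then generate $B\in\{0,1\}$ with $\mathbf E[B\mid W,Y]=1-\alpha(W)$.

Independently, run the first stage on fresh batches until it first declines to stop. Let $\tau$ be the number of runs, so that $\mathbf E[\tau]=1/\delta$. Then $R:=WB\tau$ satisfies
$$\mathbf E[R\mid W,Y]=W(1-\alpha(W))/\delta\qquad\text{and}\qquad\mathbf E[R]=1.$$
Property 1, applied to independent copies of $(Y,R)$, produces the required draws in almost surely finite time. So $T\in[0,1]$, and
$$\mathbf E[T]=\mathbf E[W\alpha(W)Y]+\mathbf E[W(1-\alpha(W))Y]=\theta .$$

Now assume (2). Let $A_0:=\frac1k\sum_iW_i/D_i\in[0,1]$, so that
$$1-A\le3\gamma/b+\tilde Z+(1-A_0).\tag{5}$$
We show that $\mathbf E[1-A_0]=o(1/b)$. By (2), $\mathbf E[S^2]=O(\ell)$. Chebyshev's inequality for $S$ and the Chernoff bound for $\sum_i\psi(V_i)$ give $\Pr(\mathcal E^c)=O(\ell^{-3})$. On $\mathcal E^c$ we have $1-A_0=(1-\bar W)_+\le|S|/b$. By Cauchy–Schwarz, this event contributes $O(1/(b\ell))$.

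On $\mathcal E$, only samples with $V_i<-\gamma$ lose weight, and so
$$\mathbf E[(1-A_0)\mathbf 1_{\mathcal E}]\le\frac{2\ell^2}{b}\mathbf E[W\mathbf 1_{V<-\gamma}]\overset{(a)}{\le}\frac{2\ell^2}{b}\cdot\frac{2\Pr(V<-\gamma)+\mathbf E[V]}{\lambda}\overset{(b)}{=}O\Big(\frac{\ell^3}{b^2}\Big).\tag{6}$$
Here **(a)** holds because $\lambda W\le2+\big(V-\lambda(1-W)\big)$, where the term in parentheses is nonnegative with mean $\mathbf E[V]$. Step **(b)** follows from $\Pr(V<-\gamma)\le3\mathbf E[\psi(V)]/\gamma^2$ and (2).

Finally, $\mathbf E[\tilde Z]\le(1-\gamma)^{-4}\mathbf E[Z_\lambda]$ and $1/b\le e\,\mathbf E[Z_\lambda]$. Since $3e<9$, the claim follows from (5) for large $b$. ∎

We turn to the lower bound. The next argument hides a rare component in the data, a device that Jacob and Thiery (2015) used for nonnegative estimators.

**Property 3.** *Let $c=1$. Suppose that a faithful estimator is run on i.i.d. pairs from a law $Q$ on $[0,\infty)\times[0,1]$ with $\mathbf E_Q[W]=1-\epsilon\le1$. Then $\Pr_Q(N>k)\ge\epsilon$ for every $k$.*

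*Proof.* For $t\in(0,1)$, mix $Q$, with probability $1-t$, and a point mass at $(w_t,y)$, with probability $t$. Choose $w_t$ so that the mean weight is one. The first $k$ samples all come from $Q$ with probability $(1-t)^k$. Taking $y=0$ and using $T\ge0$, unbiasedness gives
$$(1-t)^k\,\mathbf E_Q[T\mathbf 1_{N\le k}]\le(1-t)\,\mathbf E_Q[WY].$$
Taking $y=1$ and using $1-T\ge0$ gives
$$(1-t)^k\,\mathbf E_Q[(1-T)\mathbf 1_{N\le k}]\le(1-t)\,\mathbf E_Q[W(1-Y)].$$
Add the two inequalities and let $t\to0$. ∎

To study (1), write $m:=1+V=(1+\lambda(1-W))_+$. Let $\phi(\lambda):=\mathbf E[m]$ and $H(\lambda):=\mathbf E[m\ln m]=\mathbf E[\psi(V)]+\mathbf E[V]$. Both functions are continuous, and $\phi$ is convex with $\phi\ge\phi(0)=1$. We have $\mathbf E[Z_\lambda]=\phi(\lambda)^k/(e_kk\lambda)$, and $\lambda$ is feasible in (1) exactly when
$$kH(\lambda)\le\phi(\lambda)\ln(e_kk\lambda).\tag{7}$$

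**Property 4.** *Let $W$ be nonconstant. For all large $k$, the infimum in (1) is attained at some $\lambda_k$. Moreover, $\lambda_k\to0$, $k\lambda_k\to\infty$, and $k\Delta_k\to\infty$. At $\lambda=\lambda_k$, with $\phi'_-$ denoting the left derivative,*
$$\lambda\phi'_-\le\phi/k,\qquad k\,\mathbf E[V]\le2,\qquad k\,\mathbf E[\psi(V)]\le(1+o(1))\ln(k\lambda).$$

*Proof.* Fix $b>1$ and let $\lambda=b/k$. By dominated convergence,
$$k\,\mathbf E[V]=b\,\mathbf E[(W-1-1/\lambda)_+]\to0,\qquad k\,\mathbf E[\psi(V)]\le b\,\mathbf E[|1-W||V|]\to0.$$
So this $\lambda$ is eventually feasible, and $\mathbf E[Z_\lambda]\to1/(eb)$. Since $b$ is arbitrary, $\Delta_k\to0$.

The function $H/\phi$ is continuous and positive on $(0,\infty)$. By Jensen's inequality, it is at least $\ln\phi\ge\ln(\lambda\mathbf E[(1-W)_+])$. So, for each $\lambda_0>0$, it exceeds a positive multiple of $\ln(2+\lambda)$ on $[\lambda_0,\infty)$. Hence (7) fails throughout that interval for large $k$.

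Since $\mathbf E[Z_\lambda]\to\infty$ as $\lambda\to0$, a minimizer exists, and $\lambda_k\to0$. The bound $\Delta_k\ge1/(ek\lambda_k)$ now gives both $k\lambda_k\to\infty$ and $k\Delta_k\to\infty$.

Next we show that $s\lambda$ is feasible for $s\in[1/2,1]$, where $\lambda=\lambda_k$. We have $H(\lambda)=\mathbf E[\chi(\lambda(1-W))]$, where $\chi(z):=\psi(z)$ for $z\ge-1$ and $\chi(z):=|z|$ for $z\le-1$. On each half-line, $\chi(z)/|z|$ is nondecreasing in $|z|$. So $H(s\lambda)\le sH(\lambda)$. Also, by Markov's inequality,
$$\phi(s\lambda)\ge s\phi(\lambda)+(1-s)\Pr(W\le1+1/\lambda)\ge s\phi(\lambda)+(1-s)/2.$$
Using $s\ln s\ge s-1$ and $\phi(\lambda)\le2$, for large $k$ we obtain
$$\phi(s\lambda)\ln(e_kks\lambda)\ge s\phi(\lambda)\ln(e_kk\lambda)+(1-s)\big(\tfrac12\ln(e_kks\lambda)-2\big)\ge kH(s\lambda).$$

By minimality, the left derivative of $\ln\mathbf E[Z_\lambda]$ at $\lambda_k$ is therefore nonpositive. This is the first inequality. Convexity gives $\phi-1\le\lambda\phi'_-\le\phi/k$, which yields the second. The third follows from (7). ∎

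**Property 5.** *If $c=1$ and $W$ is nonconstant, then $\Omega_k\ge\Delta_k$ for all large $k$.*

*Proof.* Let $\lambda:=\lambda_k$, $Z:=Z_\lambda$, and $z:=\lambda(1-W)$. We will reweight the problem by a bounded function $q(W)\ge0$ that vanishes when $z<-1$ and satisfies
$$\frac{\mathbf E[qm]}{\mathbf E[q]}=\frac{k}{k-1}.\tag{8}$$
Let $Q$ be the law with density $q/\mathbf E[q]$. Under $Q$ we have $m=1+z$. So (8) gives $\mathbf E_Q[W]=1-\epsilon$ with $\epsilon:=1/((k-1)\lambda)$, and also $\mathbf E_Q[Z]=\epsilon$. By Property 3, every faithful estimator has $\Pr_Q(N>k)\ge\epsilon$.

The one-sided derivatives of $\phi$ satisfy
$$\lambda\phi'_-=\phi-\Pr(z\ge-1)\qquad\text{and}\qquad\lambda\phi'_+=\phi-\Pr(z>-1).$$
So Property 4 gives $\phi\,(k-1)/k\le\Pr(z\ge-1)$.

*Case 1: $\Pr(z>-1)\le\phi\,(k-1)/k$.* Let $q:=\mathbf 1_{z>-1}+t\mathbf 1_{z=-1}$, with $t\in[0,1]$ chosen so that $\mathbf E[q]=\phi\,(k-1)/k$. Then (8) holds. The event $N>k$ depends only on the first $k$ samples and the estimator's own randomness, and $q\le1$. Hence
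$$\Pr(N>k)\ge\mathbf E[q]^k\,\epsilon=\frac{\phi^k}{e_kk\lambda}=\Delta_k .$$

*Case 2: $\Pr(z>-1)>\phi\,(k-1)/k$.* Now the right derivative of $\ln\mathbf E[Z_\lambda]$ is negative. By minimality the constraint must be active, that is, $\mathbf E[Z\ln Z]=0$.

Let $q:=m^a$ with $a>0$. The left side of (8) is continuous in $a$. As $a\to0$, it tends to $\phi/\Pr(z>-1)<k/(k-1)$. As $a\to\infty$, it tends to $1+\lambda(1-\operatorname{ess\,inf}W)$, which exceeds $k/(k-1)$ for large $k$ because $k\lambda\to\infty$. So some $a$ satisfies (8).

The likelihood ratio of the first $k$ samples is then $Z^a/\mathbf E[Z^a]$. The inequality $\Pr_Q(N>k)\ge\mathbf E_Q[Z]$, followed by Hölder's inequality, gives
$$\mathbf E[Z^{1+a}]\le\mathbf E[Z^a\mathbf 1_{N>k}]\le\mathbf E[Z^{1+a}]^{\frac a{1+a}}\Pr(N>k)^{\frac1{1+a}}.$$
Since $Z^a\ge1+a\ln Z$, we conclude that
$$\Pr(N>k)\ge\mathbf E[Z^{1+a}]\ge\mathbf E[Z]+a\,\mathbf E[Z\ln Z]=\Delta_k.\qquad\blacksquare$$

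*Proof of Theorem 2.* Let $\Omega'_k$ be the least overrun probability for the same law of $(W,Y)$ when $c=1$. Let $k,k'\to\infty$ with $k'/k\to1$. Fix $\gamma$, and run GWIS with batch size $k'$ and stake $\lambda_k$.

By Property 4, all the hypotheses of Theorem 1 eventually hold. Since $1\le\phi(\lambda_k)\le1+2/k$, we also have $\phi(\lambda_k)^{k'}/(e_{k'}k'\lambda_k)\sim\Delta_k$. As $\gamma$ is arbitrary, Theorem 1 and Property 5 give
$$\Delta_{k'}\le\Omega'_{k'}\le(1+o(1))\Delta_k .$$
Exchanging $k$ and $k'$ shows that $\Delta_{k'}\sim\Delta_k$, and so $\Omega'_{k'}\sim\Delta_k$.

For general $c$, let $\kappa$ be the number of kept samples among the first $n$. Let $k_-:=\lfloor cn-n^{2/3}\rfloor$ and $k_+:=\lceil cn+n^{2/3}\rceil$. Then
$$\Omega'_{k_+}-\Pr(\kappa>k_+)\overset{(a)}{\le}\Omega_n\overset{(b)}{\le}\Omega'_{k_-}+\Pr(\kappa<k_-).$$
Here **(a)** holds because an estimator for $c=1$ can simulate one for general $c$ by inserting pruned samples at random, and **(b)** holds because an estimator for $c=1$ can be run on the kept samples.

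By Hoeffding's inequality, both probabilities are at most $e^{-2n^{1/3}}$. They are negligible because $k\Delta_k\to\infty$, and both claims follow. ∎

*Proof of Theorem 3.* (i) As $\lambda\to0$, dominated convergence gives $\mathbf E[\psi(V)]\sim\lambda^2\sigma^2/2$. The moment assumption gives
$$\mathbf E[V]=\lambda\,\mathbf E[(W-1-1/\lambda)_+]=o\big(\lambda^2/\ln(1/\lambda)\big).\tag{9}$$
Fix $s\in(0,1)$ and let $\lambda=(s/\sigma)\sqrt{\ln k/k}$. Then $k\mathbf E[V]\to0$, and the two sides of (7) are asymptotic to $\frac{s^2}2\ln k$ and $\frac12\ln k$. So $\lambda$ is eventually feasible, and $\Delta_k\le(1+o(1))/(ek\lambda)$. Letting $s\to1$ gives the upper bound.

Conversely, Property 4 gives $k\lambda_k^2\sigma^2/2\le(1+o(1))\ln(k\lambda_k)$. This first yields $\lambda_k=O(\sqrt{\ln k/k})$, and then $\lambda_k\le(1+o(1))\sqrt{\ln k/k}/\sigma$. The lower bound follows from $\Delta_k\ge1/(ek\lambda_k)$.

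(ii) Integrating the tail gives $\mathbf E[V]\sim K\lambda^p/(p-1)$. Let $u:=kK\lambda^p/(p-1)$. By Property 4, $u$ is bounded at $\lambda_k$. For bounded $u$,
$$\mathbf E[Z_\lambda]\sim e^{u-1}u^{-1/p}\Big(\frac K{p-1}\Big)^{1/p}k^{1/p-1}.$$
The right side is least at $u=1/p$, where it equals the claimed value.

It remains to check that $u=1/p$ is feasible. If $p<2$, then $\mathbf E[V^2]=O(\lambda^p)$, so the left side of (7) is bounded while the right side diverges. If $p=2$, then $\mathbf E[V^2]\sim2K\lambda^2\ln(1/\lambda)$ and $\mathbf E[|V|^3]=O(\lambda^2)$. The left side of (7) is then at most $(\frac14+o(1))\ln k$, while the right side is $(\frac12+o(1))\ln k$. ∎

*Proof of Theorem 4.* Let $r:=\lfloor n^{2/3}\rfloor$ and $k:=\lfloor cn\rfloor-2r$. Use the first $r$ kept samples as a pilot, and let $\hat\sigma^2$ be their average of $\min\{(1-W_i)^2,k^{1/8}\}$. Set $\lambda:=\sqrt{\ln k/k}/\hat\sigma$.

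Set $\gamma:=1/j$, where $j$ is the largest integer in $[4,\sqrt{\ln k}]$ with $b_0(1/j)\le k^{1/4}$. Then $\gamma\to0$. Run GWIS on the remaining kept samples. If the parameters are undefined, or violate $\lambda\le\gamma$ or $b\ge b_0(\gamma)$, use the random-walk rule instead. Given the pilot, the estimator is faithful in either case.

*Overrun probability.* The moment assumption gives $\mathbf E[(1-W)^2\mathbf 1_{|1-W|>t}]=O(1/\ln t)$. Together with Hoeffding's inequality, this shows that $\hat\sigma^2=\sigma^2+O(1/\ln k)$, except on an event of probability $o(1/n)$. The first $n$ samples also contain at least $k+r$ kept samples, except with probability $o(1/n)$. It therefore suffices to consider an arbitrary sequence of pilots with $\hat\sigma^2=\sigma^2+O(1/\ln k)$.

For such pilots, $b\asymp\sqrt{k\ln k}$, and eventually $\lambda\le\gamma$, $b\ge b_0(\gamma)$, and $\ell\ge\frac12\ln k$. Splitting at $|1-W|=\lambda^{-1/2}$ shows that $\mathbf E[|V|^3]=O(\lambda^2/\ln k)$. Hence, since $\gamma\ell\to\infty$,
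$$k\,\mathbf E[\psi(V)]\le\tfrac12\ln k+O(1)\le(1+\gamma/8)\ell .$$
By (9), $k\mathbf E[V]\to0$. So (2) holds, and Theorem 1 gives $\delta\le(1+o(1))\sigma/(e\sqrt{k\ln k})$. Theorems 2 and 3 give the matching lower bound.

*Variance.* Let $\varepsilon\in[-1,1]$ be the error of WIS on the batch, and let $\bar L$ be the batch average of $W_i(Y_i-\theta)$. Then $\varepsilon=\bar L+\varepsilon(1-\bar W)$. The sequences $k\bar L^2$ and $k(1-\bar W)^2$ are uniformly integrable, and $\varepsilon\to0$ in probability. It follows that $k\varepsilon^2$ is uniformly integrable, and that
$$k\,\mathbf E[\varepsilon^2]\to\mathbf E[W^2(Y-\theta)^2],\qquad\mathbf E[\varepsilon]=\mathbf E[\varepsilon(1-\bar W)]=O(1/k).$$

Let $\zeta:=T_1-\theta$. Off $\mathcal E$, $T_1$ is WIS. On $\mathcal E$, it is WIS with a fraction $1-A_0$ of the weight removed. So $|\zeta-\varepsilon|\le(1-A_0)\mathbf 1_{\mathcal E}\le\ell^2/b$. The calculation in (6), keeping track of $\gamma$, gives $\mathbf E|\zeta-\varepsilon|=O(\ell^3/(\gamma b)^2)=O(\ln^3k/k)$. Hence $\mathbf E[(\zeta-\varepsilon)^2]=o(1/k)$ and $\mathbf E[\zeta]=O(\ln^3k/k)$. Since $\delta\to0$, uniform integrability also gives $\mathbf E[(1-A)\zeta^2]=o(1/k)$.

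Let $\theta_2$ be the mean of a second-stage draw. The second stage averages $k$ independent draws, so
$$\operatorname{Var}(T)=\mathbf E[A\zeta^2]+\delta(\theta_2-\theta)^2+O(\delta/k).$$
Unbiasedness gives $\delta(\theta_2-\theta)=\mathbf E[(1-A)\zeta]-\mathbf E[\zeta]$. By Cauchy–Schwarz and $\delta\ge\gamma/b$,
$$\delta(\theta_2-\theta)^2\le2\,\mathbf E[(1-A)\zeta^2]+2\,\mathbf E[\zeta]^2/\delta=o(1/k).$$
Thus $k\operatorname{Var}(T)\to\mathbf E[W^2(Y-\theta)^2]$, and the claim follows because $k\sim cn$. ∎
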